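# On semidefinite hierarchies for the densest k-subgraph problem with perfect completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Seltser showed that for $k\simeq n^{1/3}$, a natural semidefinite program can take the value of a $k$-clique on an $n$-vertex graph whose $k$-vertex subgraphs all have logarithmic average degree. We extend this, with the optimal exponent, to every level of a hierarchy that includes both the sum-of-squares and the Sherali–Adams constraints. For large $n$ and $2\le d\le k\le n^{1/(d+1)}/\ln^{21}n$, level $d$ has value $\binom k2$ on a graph whose $k$-vertex subgraphs all have average degree below $\ln n$. For all $k,d\ge2$, the largest integrality gap among graphs on which level $d$ has value $\binom k2$ is $\min\{k,(n/k)^{1/d}\}$, up to a fixed power of $\ln n$.

We also show that $\Theta(\log(n/k)/\epsilon)$ levels are necessary and sufficient to distinguish a $k$-clique from density below $1-\epsilon$, provided that $\epsilon\le\frac12$, $n/k$ is large, and $\epsilon k\ge(n/k)^{\Omega(1)}$.

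## 1 Introduction

An instance of the *Densest k-subgraph* problem (*DkS*) consists of a graph $G=(V,E)$ on $n$ vertices and an integer $2\le k\le n$. Its optimum, OPT, is the largest number of edges spanned by $k$ vertices. We are interested in *perfect completeness*: how small can OPT be when a relaxation has value $\binom k2$, as it does when $G$ contains a $k$-clique?

Feige and Seltser [11] proved two results in this setting. If a $k$-clique exists, a $k$-vertex subgraph of density $1-\epsilon$ can be found in time $n^{O((1+\log\frac nk)/\epsilon)}$. On the other hand, for $k\simeq n^{1/3}$ their semidefinite program has the value of a $k$-clique on a random graph with $\mathrm{OPT}=O(k\log n)$. The second result concerns one program, which has variables only for pairs of vertices.

Bhaskara et al. [4] later approximated *DkS* within $n^{1/4+\epsilon}$. Polynomial gaps for strong hierarchies were found in [5], and Jones, Potechin, Rajendran and Xu [15] obtained a gap of $n^{1/4-\epsilon}$ for sum-of-squares of degree $n^\delta$. In these examples the relaxed solution is itself polynomially sparse, so they do not address our question.

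Several lines of work do have perfect completeness.

- *Cliques in $G(n,\frac12)$.* Lower bounds for hierarchies were proved by Feige and Krauthgamer [10], by Meka, Potechin and Wigderson [18], and in [13, 3]. As *DkS* instances these graphs have a gap of about two. Alon et al. [2] amplify such gaps by graph products.

- *Reductions from 3SAT.* Braverman, Ko, Rubinstein and Weinstein [6] obtain a fixed constant gap. Manurangsi [16] obtains a gap of $2^{\Omega(\ell^4/m^3)}$ from partial assignments to $\ell$ out of $m$ variables. On formulas that are hard for sum-of-squares, these parameters correspond to a gap of $n^{\tilde\Omega(1/d^3)}$ at level $d\simeq m/\ell$.

- *Dense constraint satisfaction.* Manurangsi and Raghavendra [17] give a nearly tight tradeoff between the level and the gap. A solution there takes one label for each variable, a restriction that *DkS* does not have.

We answer the question, up to logarithmic factors, for each level of the hierarchy defined in Section 2. Level $d$ includes the sum-of-squares and Sherali–Adams constraints of degree $d$, and imposes the size $k$ exactly. Level 2 includes the program of [11].

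Our main result (Theorem 4.1) is that for large $n$ and $2\le d\le k\le n^{1/(d+1)}/\ln^{21}n$, level $d$ fails to distinguish a $k$-clique from average degree below $\ln n$. The level may grow with $n$. The case $d=2$ is the result of [11], up to logarithmic factors.

The exponent $1/(d+1)$ is best possible. In fact, for every $k$ the largest gap with perfect completeness lies between $g/\ln^{34}n$ and $23g$, where $g=\min\{k,(n/k)^{1/d}\}$ (Theorems 3.1 and 4.2). We also record that the program of [11] has gap $O(n^{1/3})$ on every graph, so the exponent in their lower bound cannot be raised.

Finally, we treat gaps close to one, where a logarithmic loss is too large. Suppose that $\epsilon\le\frac12$, that $n/k$ exceeds a suitable constant, and that $\epsilon k\ge(n/k)^\theta$ for a fixed $\theta>0$. Then the level needed to distinguish a $k$-clique from density below $1-\epsilon$ is $\Theta(\log(n/k)/\epsilon)$ (Theorem 5.1). This is the exponent in the running time of the algorithm of [11].

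Our lower bounds apply in particular to ordinary sum-of-squares of degree $d$. The exact exponent in the upper bound uses the additional constraints of our hierarchy. We make no claim about arbitrary semidefinite extended formulations.

## 2 A hierarchy of programs for *DkS*

Take a variable $x_v$ for each vertex, and reduce all polynomials by $x_v^2=x_v$. Write $x_T=\prod_{v\in T}x_v$ and $\bar x_U=\prod_{v\in U}(1-x_v)$. For $d\ge2$, a *solution of level $d$* is a linear functional $\tilde E$ on polynomials of degree at most $d$ such that

$$\tilde E[1]=1,\tag{R.1}$$

$$\tilde E\Big[\Big(\sum_v x_v-k\Big)q\Big]=0\quad\text{if }\deg q\le d-1,\tag{R.2}$$

$$\tilde E[x_T\bar x_Uq^2]\ge0\quad\text{if }|T|+|U|+2\deg q\le d.\tag{R.3}$$

We maximize $\sum_{\{u,v\}\in E}\tilde E[x_ux_v]$. This is a semidefinite program of size $n^{O(d)}$. Taking $T=U=\emptyset$ in (R.3) gives the sum-of-squares constraints, and taking $q=1$ gives the Sherali–Adams constraints.

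For $|T|<d$ the constraints imply

$$0\le\tilde E[x_Tx_v]\le\tilde E[x_T],\qquad\sum_v\tilde E[x_Tx_v]=k\tilde E[x_T].\tag{1}$$

Hence the value is at most $\binom k2$. We call a solution of value $\binom k2$ *perfect*. A solution is perfect iff $\tilde E[x_ux_v]=0$ for all distinct nonadjacent $u,v$. By (1), it then vanishes on $x_T$ whenever $T$ is not a clique. Let $\gamma_d(n,k)$ be the maximum of $\binom k2/\mathrm{OPT}$ over the $n$-vertex graphs that have a perfect solution of level $d$.

Let $N[v]$ consist of $v$ and its neighbours, and define

$$\rho=k^{-2}\max_{|S|=|S'|=k}\big|\{(u,v)\in S\times S':u\in N[v]\}\big|.$$

**Lemma 2.1**

(a) *If $y,y'\in[0,1]^V$ each have sum at most $k$, then $\sum_v\sum_{u\in N[v]}y_vy'_u\le\rho k^2$. In particular, $\sum_vy_v|N[v]\cap R|\le\rho k\max\{k,|R|\}$ for every $R\subseteq V$.*

(b) *$k\le\rho k^2\le k+12\,\mathrm{OPT}$.*

(c) *If $|E|\ge\lfloor k/2\rfloor$, then $\mathrm{OPT}\ge k/3$ and $\rho k^2\le15\,\mathrm{OPT}$.*

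**Proof:** The bilinear form in (a) is maximized at indicator vectors of $k$-sets. For the second assertion, let $y'$ be a scaled indicator of $R$.

For (b), the choice $S=S'$ gives the lower bound. By averaging over its $k$-subsets, $S\cup S'$ spans at most $\frac{2k(2k-1)}{k(k-1)}\mathrm{OPT}\le6\,\mathrm{OPT}$ edges. This gives the upper bound.

For (c), take the endpoints of $\lfloor k/2\rfloor$ edges and use (b). ∎

## 3 Upper bounds

### 3.1 When the solution is perfect

Let $\tilde E$ be a perfect solution of level $d$. We count the common neighbours of $d$ vertices. For $d=2$ this resembles the count of walks of length two by Feige, Kortsarz and Peleg [9]. Powers of a neighbourhood sum also appear in an argument of Kelner, described in [13].

Put $P_z=\sum_{u\in N[z]}x_u$, and for $0\le j\le d$ let

$$Z_j=k^{-j}\sum_z\tilde E[P_z^j]=k^{-j}\sum_{v_1,\dots,v_j}\tilde E[x_{v_1}\cdots x_{v_j}]\,\big|N[v_1]\cap\dots\cap N[v_j]\big|.$$

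Thus $Z_0=n$.

**Claim 3.1** *$Z_{j+1}\le\rho(Z_j+k)$ for $j<d$, and $Z_d\ge k$.*

**Proof:** Fix $v_1,\dots,v_j$, and let $T$ be the set of these vertices. If $\tilde E[x_T]=0$, they contribute nothing to $Z_{j+1}$. Otherwise, by (1), the numbers $y_v=\tilde E[x_Tx_v]/\tilde E[x_T]$ lie in $[0,1]$ and sum to $k$. Apply Lemma 2.1(a) with $R=\bigcap_iN[v_i]$ and sum over $v_1,\dots,v_j$. The weights $\tilde E[x_T]$ sum to $k^j$, so the first inequality follows.

Since the solution is perfect, $\tilde E[x_zP_z^j]=k^j\tilde E[x_z]$ for $j<d$. The polynomial $P_z^{d-2}$ has nonnegative coefficients, so (R.3) gives

$$0\le\tilde E[P_z^{d-2}(P_z-kx_z)^2]=\tilde E[P_z^d]-k^d\tilde E[x_z].$$

Summing over $z$ gives $Z_d\ge k$. ∎

It follows that $k\le\rho^dn+k(\rho+\dots+\rho^d)$. Either $\rho>\frac13$, or the last term is at most $k/2$. In both cases $\rho\ge\frac13(k/n)^{1/d}$. By (1), $G$ has at least $\binom k2$ edges, so Lemma 2.1(c) applies and yields the following theorem.

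**Theorem 3.1** *For all $d\ge2$ and $2\le k\le n$, we have $\gamma_d(n,k)\le23\min\{k,(n/k)^{1/d}\}$.*

### 3.2 The basic program on arbitrary graphs

The program of [11] maximizes $\sigma=\sum_{\{u,v\}\in E}Y_{uv}$ over positive semidefinite matrices $Y$ with entries in $[0,1]$, trace $k$, and $\sum_uY_{uv}=kY_{vv}$ for all $v$. The count above also shows that the $O(n^{1/3})$ analysis of [9] holds relative to this program.

If $|E|<\lfloor k/2\rfloor$, then $\sigma\le|E|=\mathrm{OPT}$. So assume otherwise, and define $\beta\le1$ by

$$\beta k^2=\sum_z\sum_{u\in N[z]}Y_{zu}=k+2\sigma.$$

Positive semidefiniteness gives $(\sum_{u\in N[z]}Y_{zu})^2\le Y_{zz}\sum_{u,v\in N[z]}Y_{uv}$. Hence, by Cauchy–Schwarz,

$$\beta^2k^4\le k\sum_{u,v}Y_{uv}|N[u]\cap N[v]|.$$

At the cost of a factor of two, keep only the pairs with $Y_{uu}\le Y_{vv}$. For these, $Y_{uv}\le Y_{vv}$. Two applications of Lemma 2.1(a) now bound the sum by

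$$2\sum_vY_{vv}\,\rho k(|N[v]|+k)\le2\rho k(\rho kn+k^2).$$

So $\beta^2\le2\rho^2n/k+2\rho$. Also, $Y_{uv}\le(Y_{uu}+Y_{vv})/2$ gives $\beta k^2\le\sum_vY_{vv}|N[v]|\le\rho kn$.

The ratio $r=\beta/\rho$ therefore satisfies $r\le n/k$, and $r\le\beta k\le k$ by Lemma 2.1(b). It also satisfies either $r^2\le4n/k$ or $r\le4/\beta$. In either case, multiplying these bounds gives $r^3\le4n$. By Lemma 2.1(c) we get:

**Proposition 3.1** *On every graph, the value of the program of [11] is at most $12n^{1/3}\,\mathrm{OPT}$.*

## 4 A large gap at every level

In Sections 4.1–4.4, $G$ is the random graph $G(n,p)$, $n$ is large, and

$$2\le d\le k\le\frac1p\le\frac{n^{1/(d+1)}}{\ln^{21}n}.\tag{2}$$

This implies $d\le\ln n$. All $o(1)$ terms are uniform in $d,k,p$. We put $L=(\ln n)^{20(d+1)}$, and write $G_{uv}\in\{0,1\}$ for the indicator of an edge.

Our solution is the one that Meka, Potechin and Wigderson [18], building on [10], used for $p=\frac12$. We have to prove that it remains feasible for $p$ as small as (2) allows. We do this by decomposing a polynomial into *balanced* parts and showing that these parts are almost uncorrelated.

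### 4.1 The solution

Let $N(R)$ be the set of common neighbours of $R$, with $N(\emptyset)=V$. For $|R|\le d$ its expected size is at least $L$. By the Chernoff inequality and a union bound, with probability $1-o(1)$,

$$|N(R)|=(1\pm\ln^{-2}n)\,np^{|R|}\quad\text{for all }|R|\le d.\tag{3}$$

Suppose that (3) holds. The *link* of a clique $T$ with $|T|\le d$ is the graph induced by $N(T)$. When a link is under discussion we write

$$m=|N(T)|,\qquad D=d-|T|,\qquad K=k-|T|.$$

By (2) and (3),

$$m\ge Lp^{-(D+1)}.\tag{4}$$

Any $j\le D$ vertices of the link have $(1\pm3\ln^{-2}n)mp^j$ common neighbours in it. Let $(X_1,\dots,X_D)$ be a uniformly random ordered $D$-clique of the link. Counting extensions one vertex at a time, we find that each ordered $j$-clique $y$ of the link satisfies

$$\Pr[(X_1,\dots,X_j)=y]=(1\pm o(1))\,m^{-j}p^{-\binom j2}.\tag{5}$$

For $|S|=s\le D$ define

$$\tilde E_T[x_S]=\binom Ks\Pr[\{X_1,\dots,X_s\}=S].$$

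Our solution is $\tilde E=\tilde E_\emptyset$.

Each $\tilde E_T$ satisfies (R.1), and vanishes on $x_S$ unless $S$ is a clique of the link. For $s<D$ we have $\sum_{v\notin S}\tilde E_T[x_Sx_v]=(K-s)\tilde E_T[x_S]$, which is (R.2) with parameters $K,D$. Conditioning a uniform clique on some of its vertices leaves it uniform. Hence, if $R$ is a clique of the link, $S\cap R=\emptyset$ and $|R|+|S|\le D$, then

$$\tilde E_T[x_Rx_S]=\tilde E_T[x_R]\,\tilde E_{T\cup R}[x_S].\tag{6}$$

Finally, let $q=\sum_{|S|\le r}h(S)x_S$, where $2r\le D$. Then

$$\tilde E_T[q^2]=\sum_{I,J}\mathbb E[h(Y_I)h(Y_J)].\tag{7}$$

Here $I,J$ range over the subsets of $\{1,\dots,K\}$ of size at most $r$. In each term, $(Y_i)_{i\in I\cup J}$ is distributed as the first $|I\cup J|$ coordinates of $X$, and $Y_I=\{Y_i:i\in I\}$. To verify (7), note that the ways of obtaining $Y_I=S$ and $Y_J=S'$ correspond to the injections of $S\cup S'$ into $\{1,\dots,K\}$. Their probabilities sum to $\tilde E_T[x_{S\cup S'}]$.

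It remains to prove (R.3).

### 4.2 A norm bound

Fix a link and integers $0\le a,b\le D/2$ with $a+b\ge1$. We call $1,\dots,D$ *positions*. Let $A$ be the first $a$ positions and $B$ the next $b$.

A pair of positions is *crossing* if it lies neither inside $A$ nor inside $B$. A *shape* is a set $H$ of crossing pairs that covers every position of $A\cup B$. Let $W$ be the set of other positions covered by $H$, and put $w=|W|$ and $\nu=a+b+w$.

A *separator* is a set $S\subseteq A\cup B\cup W$ that meets every path of $H$ from $A$ to $B$. Let $e(S)$ count the pairs within $S$ that belong to $H$, lie inside $A$, or lie inside $B$.

For tuples of distinct vertices of the link define

$$\kappa(y)=\prod_{i<j}\frac{G_{y_iy_j}}p,\qquad\chi_H(v)=\prod_{\{i,j\}\in H}\Big(\frac{G_{v_iv_j}}p-1\Big).$$

Consider the following matrix, with rows indexed by $a$-tuples and columns by $b$-tuples:

$$M_H(y,z)=m^{-(a+b)/2-w}\sqrt{\kappa(y)\kappa(z)}\sum_v\chi_H(v).$$

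The sum is over the injective maps $v$ from $A\cup B\cup W$ to the link with $v_A=y$ and $v_B=z$.

The next lemma is a variant of the norm bounds for graph matrices of Ahn, Medarametla and Potechin [1], in the sparse form of Jones et al. [14]. We include the trace argument because we need the weights $\kappa$ and the dependence on $d$.

**Lemma 4.1** *With probability $1-o(1)$, for all links and shapes,*

$$\|M_H\|\le(\ln n)^{4d}\max_S\;m^{-(w+|S|)/2}\,p^{-(|H|+e(S))/2},$$

*where $S$ ranges over the separators.*

**Proof:** In this proof we do not condition on (3). Fix $T$ and expose the pairs that meet it. The link is then distributed as $G(m,p)$.

Let $M=m^{(a+b)/2+w}p^{|H|/2}M_H$. Each summand in an entry of $M$ has a factor $(G_{v_iv_j}-p)/\sqrt p$ for every pair of $H$, and a factor $G_{v_iv_j}/\sqrt p$ for every pair inside $A$ or $B$. Both kinds of factor have second moment at most 1 and absolute value at most $p^{-1/2}$. So a product of $j\ge2$ factors on the same pair of vertices has expectation at most $p^{-(j-2)/2}$ in absolute value.

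Let $\tau=\lceil2\ln^2n\rceil$. The trace of $(MM^\top)^\tau$ is a sum over sequences of injective maps $\phi_1,\dots,\phi_{2\tau}$, in which cyclically consecutive maps agree alternately on $B$ and on $A$. Group the sequences by the pattern of equalities among their values. There are at most $(2\tau\nu)^{2\tau\nu}$ patterns.

Fix a pattern with nonzero expectation. A vertex *occurs* at step $s$ if it is a value of $\phi_s$. A pair of vertices occurs at step $s$ if it carries one of the factors of $\phi_s$. By injectivity, nothing occurs twice in one step. A factor of the second kind is repeated in an adjacent step, and a factor of the first kind has mean zero. Hence every pair that occurs does so in at least two steps. Since $H$ covers all $\nu$ positions, the same holds for every vertex.

Let $S_s$ be the set of positions whose image under $\phi_s$ occurs both before and after step $s$. Each vertex has one first and one last occurrence, so the number of distinct vertices is $\frac12\sum_s(\nu-|S_s|)$. An occurrence of a pair that is neither its first nor its last has both positions in $S_s$. The pattern therefore contributes at most

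$$\prod_{s=1}^{2\tau}m^{(\nu-|S_s|)/2}p^{-e(S_s)/2}.$$

For $1<s<2\tau$, the set $S_s$ is a separator. Indeed, take the image under $\phi_s$ of a path of $H$ between $A$ and $B$. One end occurs at step $s-1$, and the other at step $s+1$. Each edge of the path occurs at another step, so its endpoints both occur earlier or both occur later. Walking along the path, we must meet a vertex that occurs both earlier and later.

Let $\mu\ge1$ be the maximum of $m^{(\nu-|S|)/2}p^{-e(S)/2}$ over the separators. The first and last steps each contribute $m^{\nu/2}$, so

$$\mathbb E\,\mathrm{tr}(MM^\top)^\tau\le m^\nu\big((2\tau\nu)^\nu\mu\big)^{2\tau}.$$

By Markov's inequality, $\|M\|\le3(2\tau\nu)^\nu\mu\le(\ln n)^{4d}\mu$, except with probability $n^d3^{-2\tau}$. There are at most $2n^dd^22^{d^2}$ choices of $T,a,b,H$, and $d\le\ln n$. A union bound completes the proof. ∎

The exponent $d+1$ comes from the following inequality. It is an equality when $a=1$, $b=D/2$, $S=A$, and $H$ is the star joining $A$ to $B$.

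**Lemma 4.2** *For every shape $H$ and separator $S$,*

$$a+b+|H|+e(S)\le(D+1)(w+|S|).$$

**Proof:** Let $P=W\cup S$, $A^\circ=A\setminus S$ and $B^\circ=B\setminus S$. Every pair of $H$ meets $P$, since $S$ is a separator.

Regard the left side as a cost: one unit for each position of $A\cup B$, one for each pair of $H$, and one for each pair counted by $e(S)$. An *ordinary* position of $P$ offers one unit for itself and one for each pair containing it, at most $D$ units in all. If all positions of $P$ are ordinary, everything is paid for except the positions of $A^\circ\cup B^\circ$. If $S$ meets $W$, then $w+|S|\ge|P|+1$, and the spare $D+1$ units pay for these positions.

So assume that $S\subseteq A\cup B$. If $B^\circ\ne\emptyset$, choose a position $i_B\in P$ with an $H$-neighbour in $B^\circ$. Choose $i_A$ in the same way if $A^\circ\ne\emptyset$. The pairs of $H$ are crossing and $S$ is a separator, so $i_B\notin B$ and $i_B$ has no $H$-neighbour in $A^\circ$. The symmetric statements hold for $i_A$. In particular, $i_A\ne i_B$.

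Instead of the ordinary payment, $i_B$ offers one unit for itself, one for each position of $B^\circ$, and one for each pair $\{i_B,j\}$ with $j\in B$. This is at most $2b+1\le D+1$ units. We treat $i_A$ symmetrically, and the other positions of $P$ remain ordinary. All positions are now paid for, and we check the pairs.

- A pair of cost two joins $S\cap A$ to $S\cap B$. Each end offers one unit for it, whether or not that end is ordinary.
- A pair of cost one with an ordinary end is paid for by that end.
- If a pair of cost one joins $i_B$ to a position outside $P$, that position is in $B^\circ$, and $i_B$ pays. The case of $i_A$ is symmetric.
- The pair $\{i_A,i_B\}$ is crossing, so it has a cost only if it belongs to $H$. In that case the path from $A^\circ$ through $i_A,i_B$ to $B^\circ$ meets $S$. Thus $i_A\in S\cap B$ or $i_B\in S\cap A$, and the other end offers a unit.

Each of the $|P|=w+|S|$ positions pays at most $D+1$ units. ∎

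### 4.3 Balanced functions

A function $f$ on the $a$-cliques of a link is *balanced* if, for every $(a-1)$-clique $R$, its values on the $a$-cliques containing $R$ sum to zero. For $a=0$ there is no condition. We extend $f$ by zero to other sets, and also regard it as a symmetric function of tuples.

**Lemma 4.3** *Suppose that (3) and the conclusion of Lemma 4.1 hold. Let $f$ and $g$ be balanced functions on the $a$-cliques and the $b$-cliques of a link, where $a,b\le D/2$ and $a+b\ge1$. Then*

$$\big|\mathbb E[f(X_A)g(X_B)]\big|\le(\ln n)^{-d}p^{(a+b)/2}\sqrt{\mathbb E f(X_A)^2\;\mathbb E g(X_B)^2}.$$

**Proof:** Put $\|f\|^2=m^{-a}\sum_yf(y)^2\kappa(y)$, summing over ordered tuples, and define $\|g\|$ likewise. For $Z\subseteq A\cup B$ let

$$\Phi_Z=m^{-D}\sum_vf(v_A)\kappa(v_A)\,g(v_B)\kappa(v_B)\prod_{\substack{\{i,j\}\text{ crossing}\\ i,j\notin Z}}\frac{G_{v_iv_j}}p,$$

where $v$ ranges over the injective $D$-tuples of the link. By (5), the three expectations in the lemma equal $\Phi_\emptyset$, $\|f\|^2$ and $\|g\|^2$, up to factors $1\pm o(1)$. For the first of these we use that all ordered $D$-cliques have the same probability. We may assume that $\|f\|=\|g\|=1$.

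Let $\Psi_H$ be the same sum with the last product replaced by $\chi_H(v)$. Expanding the product shows that $\Phi_Z$ is the sum of $\Psi_H$ over all sets $H$ of crossing pairs that avoid $Z$. By inclusion–exclusion,

$$\sum_{Z\subseteq A\cup B}(-1)^{|Z|}\Phi_Z=\sum_{H\text{ a shape}}\Psi_H.\tag{8}$$

First consider a shape $H$. Summing over the positions that $H$ does not cover gives a constant factor of at most $m^{D-\nu}$. Hence $|\Psi_H|\le\|M_H\|$. Let $S$ attain the maximum in Lemma 4.1. By (4) and Lemma 4.2,

$$|\Psi_H|\le(\ln n)^{4d}\,p^{(a+b)/2}\,L^{-(w+|S|)/2}.$$

Lemma 4.2 also gives $w+|S|\ge\max\{1,|H|/(d+1)\}$. So the last factor is at most $(\ln n)^{-5(d+1)-5|H|}$. Since $\sum_H(\ln n)^{-5|H|}\le(1+\ln^{-5}n)^{d^2}\le2$, the right side of (8) has absolute value at most $2(\ln n)^{-d-5}p^{(a+b)/2}$.

Now consider a nonempty $Z$. By symmetry, suppose that it contains a position $u\in A$. The summand of $\Phi_Z$ depends on $v_u$ only through $f(v_A)\kappa(v_A)$. Since $f$ is balanced, this expression sums to zero over all $v_u$ outside $v_{A\setminus\{u\}}$. The sum over the values that keep $v$ injective is therefore minus the sum over the values $v_u=v_j$ with $j\notin A$.

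Fix such a $j$, and let $A'=(A\setminus\{u\})\cup\{j\}$. After the substitution, only the $a-1$ pairs joining $j$ to $A\setminus\{u\}$ can carry the factor $G/p$ twice. So the contribution of $j$ is at most

$$m^{-D}p^{-(a-1)}\sum_v|f(v_{A'})|\,|g(v_B)|\prod_{\{i,i'\}\in F}\frac{G_{v_iv_{i'}}}p$$

in absolute value. Here $v$ is injective on the $D-1$ remaining positions, and $F$ is a simple graph on these positions in which $A'$ and $B$ are cliques.

Apply Cauchy–Schwarz, with the product as a weight. In the sum containing $f^2$, fix $v_{A'}$ and add the other positions one at a time. A position with $t$ earlier neighbours in $F$ has at most $(1+3\ln^{-2}n)mp^t$ possible values and contributes a weight $p^{-t}$. This sum is thus at most $2m^{D-1}$, and so is the sum containing $g^2$. By (4) and $a,b\le D/2$,

$$|\Phi_Z|\le2D\,m^{-1}p^{-(a-1)}\le2dL^{-1}p^{D+2-a}\le2dL^{-1}p^{(a+b)/2}.$$

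There are at most $2^d$ sets $Z$. So (8) gives $|\Phi_\emptyset|\le3(\ln n)^{-d-5}p^{(a+b)/2}$, which proves the lemma. ∎

### 4.4 Feasibility of the solution

**Claim 4.1** *If (3) and the conclusion of Lemma 4.1 hold, then $\tilde E$ satisfies (R.3).*

**Proof:** Consider $\tilde E[x_T\bar x_Uq^2]$, and let $r=\deg q$. The expression is zero unless $T$ is a clique disjoint from $U$. In $\bar x_Uq^2$ we may set the variables of $T$ to 1, and those outside $T\cup N(T)$ to 0. By (6), it then suffices to prove $\tilde E_T[\bar x_Uq^2]\ge0$, where $U$ lies in the link and $|U|+2r\le D$.

We first make $q$ balanced, by the decomposition familiar from analysis on simplicial complexes (see [7]). The value of $\tilde E_T[\bar x_Uq^2]$ does not change if we add to $q$ a multiple of either of the following:

- a monomial $x_S$ with $|S|\le r$, where $S$ meets $U$ or is not a clique of the link;
- a polynomial $(\sum_vx_v-K)x_R$ with $|R|<r$.

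So we may restrict the coefficients of $q$ to the cliques of the link that avoid $U$. On such $i$-cliques, with the standard inner product, the orthogonal complement of the balanced functions consists of the functions $S\mapsto\sum_{v\in S}c(S\setminus\{v\})$. The two operations turn the polynomial with these coefficients into $(K-i+1)\sum_Rc(R)x_R$, which has degree $i-1$.

Doing this for $i=r,\dots,1$, we may assume that $q=\sum_Sh(S)x_S$, where $h$ vanishes on sets meeting $U$ and its restriction to the $i$-cliques is balanced for every $i$.

In the notation of (7), let $Q_I=\mathbb E h(Y_I)^2$ and $Q=\sum_IQ_I$. Take $I\ne J$, and put $a=|I\setminus J|$ and $b=|J\setminus I|$. Conditioned on $Y_{I\cap J}$, the values $h(Y_I)$ and $h(Y_J)$ are given by balanced functions in the link of $T\cup Y_{I\cap J}$. Moreover,

$$a,b\le r-|I\cap J|\le\tfrac12(D-|I\cap J|).$$

Apply Lemma 4.3 in that link, and average using Cauchy–Schwarz. We get

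$$\big|\mathbb E[h(Y_I)h(Y_J)]\big|\le(\ln n)^{-d}p^{(a+b)/2}\sqrt{Q_IQ_J}\le\tfrac12(\ln n)^{-d}(p^bQ_I+p^aQ_J).$$

For fixed $I$ we have $\sum_Jp^{|J\setminus I|}\le2^{|I|}(1+p)^k\le3\cdot2^d$, because $kp\le1$. Hence (7) gives

$$\tilde E_T[q^2]\ge\big(1-3\cdot2^d(\ln n)^{-d}\big)Q\ge Q/2.$$

Now expand $\bar x_U=\sum_{R\subseteq U}(-1)^{|R|}x_R$. Only cliques $R$ contribute. Let $|R|=s\ge1$. Since $q$ contains no variable of $U$, (6) gives $\tilde E_T[x_Rq^2]=\tilde E_T[x_R]\tilde E_{T\cup R}[q^2]$. By (4) and (5),

$$\tilde E_T[x_R]\le2k^sm^{-s}p^{-\binom s2}\le2L^{-1}p^{sD-\binom s2}.$$

By (3) and (5), passing to the link of $T\cup R$ multiplies the probability of a clique of size at most $r$ by at most $2p^{-rs}$. The number of sets $I$ is at most $p^{-r}(1+p)^k\le3p^{-r}$. Applying Cauchy–Schwarz to (7), we obtain

$$|\tilde E_{T\cup R}[q^2]|\le6p^{-r(s+1)}Q.$$

Since $D\ge2r+s$, we have $sD-\binom s2\ge2rs\ge r(s+1)$. Each nonempty $R$ therefore contributes at most $12Q/L$ in absolute value, and

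$$\tilde E_T[\bar x_Uq^2]\ge Q/2-12\cdot2^dQ/L\ge0.\qquad∎$$

Thus $\tilde E$ is a perfect solution of level $d$. We turn to the true optimum. For $\Delta\ge3$, the probability that some $k$ vertices span at least $j=\lceil\Delta k/2\rceil$ edges is at most

$$n^k\binom{\binom k2}{j}p^j\le n^k(3kp/\Delta)^{\Delta k/2}.$$

This is $o(1)$ for $\Delta=\ln n$. It is also $o(1)$ for $\Delta=3/\epsilon$ if $kp\le n^{-\epsilon}$. We have proved our main theorem.

**Theorem 4.1** *Let $2\le d\le k\le1/p\le n^{1/(d+1)}/\ln^{21}n$. With probability $1-o(1)$, level $d$ has value $\binom k2$ on $G(n,p)$, while every $k$-vertex subgraph has average degree below $\ln n$. If also $kp\le n^{-\epsilon}$ for a fixed $0<\epsilon\le1$, then $\ln n$ can be replaced by $3/\epsilon$.*

### 4.5 Other values of $k$

Now let $d\ge2$ and $2\le k\le n$ be arbitrary, with $n$ large, and put $g=\min\{k,(n/k)^{1/d}\}$. We construct a gap of at least $g/\ln^{34}n$. Since $\gamma_d\ge1$, we may assume that $g\ge\ln^{34}n$, which implies $d\le\ln n$. Let

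$$k_1=g/\ln^{32}n,\qquad t=\lceil k/k_1\rceil,\qquad k_0=\lfloor k/t\rfloor,\qquad n_0=\lfloor n/t\rfloor-1.$$

Then $d\le k_1/3\le k_0\le k_1$. Since $32d\ge21(d+1)+1$,

$$n_0\ge\frac{nk_0}{2k}\ge\frac{g^dk_0}2\ge(k_0\ln^{21}n)^{d+1}.$$

Theorem 4.1 with $p=1/k_0$ supplies a graph $G_0$ on $n_0$ vertices with a perfect solution for the size $k_0$. By Lemma 2.1(b), its parameter $\rho_0$ is at most $7\ln n/k_0$.

Replace each vertex of $G_0$ by a clique of $t$ copies, and each edge by a complete bipartite graph. Add $k-k_0t<t$ vertices adjacent to all the copies and to each other. Then add isolated vertices until there are $n$ vertices. Substitute $x_v$ for the variable of each copy of $v$, 1 for the $k-k_0t$ added vertices, and 0 for the isolated ones. This gives a perfect solution of level $d$ for the size $k$.

Suppose that a $k$-set contains $ty_v$ copies of $v$. Then $\sum_vy_v\le2k_0$. By Lemma 2.1(a), applied to $y/2$, the set spans at most

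$$2\rho_0k_0^2t^2+tk\le15k^2\ln n/k_0$$

edges. The gap is thus $\Omega(g/\ln^{33}n)$. Together with Theorem 3.1 this gives:

**Theorem 4.2** *For all sufficiently large $n$, all $2\le k\le n$ and all $d\ge2$,*

$$\frac{\min\{k,(n/k)^{1/d}\}}{\ln^{34}n}\le\gamma_d(n,k)\le23\min\{k,(n/k)^{1/d}\}.$$

*In particular, $\max_k\gamma_d(n,k)$ is $n^{1/(d+1)}$ up to a fixed power of $\ln n$.*

## 5 Gaps close to one

Write $\lambda=\mathrm{OPT}/\binom k2$. Let $d^*(n,k,\epsilon)$ be the least level at which no $n$-vertex graph with $\lambda<1-\epsilon$ has a perfect solution.

The upper bound on $d^*$ is the branching argument of [11], applied to a solution of the program.

**Claim 5.1** *If $G$ has a perfect solution of level $d$, then $1-\lambda\le2\ln(n/k)/(d-1)$.*

**Proof:** For $|T|<d$ with $\tilde E[x_T]>0$, let $V_T=\{v:\tilde E[x_Tx_v]>0\}$. By (1), $|V_T|\ge k$, so $V_T$ has density at most $\lambda$. Hence some $v\in V_T$ satisfies $|N[v]\cap V_T|\le\bar\lambda|V_T|$, where $\bar\lambda=\lambda+(1-\lambda)/k$.

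If $|T|\le d-2$, then $V_{T\cup\{v\}}\subseteq N[v]\cap V_T$. Starting from $T=\emptyset$ and taking $d-1$ such steps gives $k\le\bar\lambda^{d-1}n$. Thus $(1-\lambda)/2\le1-\bar\lambda\le\ln(n/k)/(d-1)$. ∎

For the lower bound we use the following theorem of Grigoriev [12] and Schoenebeck [19].

**Lemma 5.1** *For every positive integer $\Delta$ there is $0<\alpha<1$ with the following property. Choose $\Delta m$ independent equations modulo 2 in $m$ Boolean variables, each on a random triple of distinct variables and with a random right side. With probability $1-o(1)$ there is a linear functional $\mathcal L$ on multilinear polynomials of degree at most $\alpha m$ such that:*

- *$\mathcal L[1]=1$, and $\mathcal L[q^2]\ge0$ if $\deg q\le\alpha m/2$;*
- *$\mathcal L[q\psi]=0$ if $\deg q\le\alpha m-3$ and $\psi$ is the indicator that a given equation is violated.*

Our graph is a sampled product of the usual consistency graph of the equations. The use of random formulas for *DkS* is due to Feige [8], and the counting of bicliques through their sets of literals follows Manurangsi [16].

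**Proposition 5.1** *There are constants $0<c\le1$ and $\ell_0$ such that the following holds for all integers $\ell\ge\ell_0$, $d\ge2$, $k\ge d8^\ell$ and $n\ge4^\ell k$. Some $n$-vertex graph has a perfect solution of level $d$ and has $\lambda\le\exp(-c\ell/d)$.*

**Proof:** Isolated vertices can be added, so let $n=4^\ell k$. Take $\Delta=1600$ and $m=\lceil6\ell d/\alpha\rceil$. A *literal* is a variable together with a value. A set of literals is *small* if it has at most $m$ elements. There are at most $4^m$ small sets.

Fix a small set $\Lambda$, containing $l_i$ literals of variable $i$. For a random equation, the expected number of its four satisfying assignments that lie in $\Lambda$ is half the average of $l_il_jl_h$ over distinct triples. This is at most $\frac12$, by Maclaurin's inequality. By Hoeffding's inequality, the average of this number over the $\Delta m$ equations exceeds $0.6$ with probability at most $\exp(-2m)$. So we can fix equations that satisfy Lemma 5.1 and for which the average is at most $0.6$ for every small $\Lambda$.

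Choose $k$ independent random $\ell$-tuples of these equations. A vertex is one of the $k$ tuples together with a satisfying assignment for each of its equations. Two distinct vertices are adjacent if no literal of one contradicts a literal of the other.

The number of vertices whose literals all lie in a given small set is a sum of $k$ independent variables in $[0,4^\ell]$, each of mean at most $0.6^\ell$. By the Chernoff inequality, it exceeds $2\cdot0.6^\ell k$ with probability at most $\exp(-0.15^\ell k/3)\le\exp(-2m)$, if $\ell_0$ is large. So we can fix the tuples so that each small set contains the literals of at most $\eta k$ vertices, where $\eta=\exp(-0.4\ell)$.

To obtain a solution, substitute for $x_v$ the product of the indicators of the literals of $v$, and apply $\mathcal L$. The $4^\ell$ polynomials of one tuple sum to the indicator that all its equations hold, which gives (R.2). The substituted polynomials are Boolean and have degree at most $3\ell$. So $x_T\bar x_Uq^2=(x_T\bar x_Uq)^2$ becomes the square of a polynomial of degree at most $3\ell d\le\alpha m/2$, which gives (R.3). The polynomials of distinct nonadjacent vertices have product zero, so the solution is perfect.

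To bound $\lambda$, take a densest $k$-set and let $t=\lceil4m/\ell\rceil+1=O(d)$. Choose $v,u_1,\dots,u_t$ from the set independently and uniformly. By convexity, $v$ is adjacent to every $u_i$ with probability at least $(\lambda(1-1/k))^t$.

Let $\Lambda$ be the set of all literals of $u_1,\dots,u_t$. It is small with probability at most $4^m\eta^t\le\eta$. If it is not small, then the literals that do not contradict $\Lambda$ form a small set. In that case $v$ is a common neighbour with probability at most $\eta$. Hence

$$(\lambda(1-1/k))^t\le2\eta\le\exp(-0.3\ell).$$

Since $t=O(d)$ and $k\ge d8^\ell$, this gives $\lambda\le\exp(-c\ell/d)$. ∎

Suppose now that $\epsilon\le\frac12$ and $\epsilon k\ge(n/k)^\theta$, where $0<\theta\le1$. Take $\ell=\lfloor\theta\log_{16}(n/k)\rfloor$ and $d=\lfloor c\ell/(2\epsilon)\rfloor$. If $n/k$ is large in terms of $\theta$, then $\ell\ge\ell_0$ and $d\ge2$. Also $4^\ell k\le n$ and $d8^\ell\le16^\ell/\epsilon\le k$. The proposition gives a graph with a perfect solution of level $d$ and $\lambda\le\exp(-2\epsilon)<1-\epsilon$. Together with Claim 5.1 this proves:

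**Theorem 5.1** *Let $0<\epsilon\le\frac12$. Then $d^*(n,k,\epsilon)\le2+2\ln(n/k)/\epsilon$. For every $0<\theta\le1$ there are constants $c_\theta,C_\theta>0$ such that, if $n/k\ge C_\theta$ and $\epsilon k\ge(n/k)^\theta$, then*

$$d^*(n,k,\epsilon)\ge c_\theta\ln(n/k)/\epsilon.$$

## References

[1] K. Ahn, D. Medarametla, A. Potechin, "Graph matrices: norm bounds and applications", arXiv:1604.03423.

[2] N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, O. Weinstein, "Inapproximability of densest κ-subgraph from average case hardness", manuscript, 2011.

[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem", *Proc. FOCS*, 2016.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, "Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph", *Proc. STOC*, 2010.

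[5] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou, "Polynomial integrality gaps for strong SDP relaxations of densest k-subgraph", *Proc. SODA*, 2012.

[6] M. Braverman, Y. K. Ko, A. Rubinstein, O. Weinstein, "ETH hardness for densest-k-subgraph with perfect completeness", *Proc. SODA*, 2017.

[7] Y. Dikstein, I. Dinur, Y. Filmus, P. Harsha, "Boolean function analysis on high-dimensional expanders", *Proc. APPROX/RANDOM*, 2018.

[8] U. Feige, "Relations between average case complexity and approximation complexity", *Proc. STOC*, 2002.

[9] U. Feige, G. Kortsarz, D. Peleg, "The dense k-subgraph problem", *Algorithmica*, 29 (2001), 410–421.

[10] U. Feige, R. Krauthgamer, "The probable value of the Lovász–Schrijver relaxations for maximum independent set", *SIAM Journal on Computing*, 32 (2003), 345–370.

[11] U. Feige, M. Seltser, "On the densest k-subgraph problem", technical report, The Weizmann Institute, 1997.

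[12] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity", *Theoretical Computer Science*, 259 (2001), 613–622.

[13] S. Hopkins, P. Kothari, A. Potechin, "SoS and planted clique: tight analysis of MPW moments at all degrees and an optimal lower bound at degree four", arXiv:1507.05230.

[14] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, J. Xu, "Sum-of-squares lower bounds for sparse independent set", arXiv:2111.09250.

[15] C. Jones, A. Potechin, G. Rajendran, J. Xu, "Sum-of-squares lower bounds for densest k-subgraph", arXiv:2303.17506.

[16] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph", arXiv:1611.05991, version of October 2026. An earlier version appeared in *Proc. STOC*, 2017.

[17] P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs", arXiv:1607.02986.

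[18] R. Meka, A. Potechin, A. Wigderson, "Sum-of-squares lower bounds for planted clique", *Proc. STOC*, 2015.

[19] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs", *Proc. FOCS*, 2008.
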